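# The Last Pivot Standing: A Short Analysis of Max-Finding with Experts

Claude

*Autonomous unpublished manuscript*

*Frustra fit per plura quod potest fieri per pauciora.*

*It is pointless to do with more what can be done with fewer.* [Ockham, "Summa Logicae"]

## ABSTRACT

A crowdsourcing algorithm can ask cheap naïve workers or costly experts to compare elements. In the threshold model without residual errors, these workers answer correctly whenever two values differ by more than $\delta_\mathrm{n}$ and $\delta_\mathrm{e}$, respectively, where $\delta_\mathrm{n}\gg\delta_\mathrm{e}$. Suppose that a known number $u$ of the $n$ input elements lie within $\delta_\mathrm{n}$ of the maximum. The main theorem of Anagnostopoulos, Becchetti, Fazzone, Mele, and Riondato states that $4nu$ naïve and $2u^{3/2}$ expert comparisons suffice to find an element within $2\delta_\mathrm{e}$ of the maximum. Their argument actually yields $2(2u-1)^{3/2}$ expert comparisons.

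We give a short, self-contained proof that $nu$ naïve and $2(2u-2)^{3/2}$ expert comparisons suffice for all thresholds. We then show that one additional pivot attains the stated bound $2u^{3/2}$, for every $n$ and $u$, provided that $\delta_\mathrm{n}\ge 8\delta_\mathrm{e}$.

**Categories and Subject Descriptors**

F.2.2 [**Analysis of Algorithms and Problem Complexity**]: Nonnumerical Algorithms and Problems

**Keywords**

Crowdsourcing; imprecise comparisons; max-finding; tournaments

## 1. INTRODUCTION

Suppose that you must pick the most valuable of ten thousand paintings. Casual visitors can dismiss most of them, but only an appraiser can separate the best few, and her time is expensive. It is natural to let the visitors prepare a shortlist and to hand it to the appraiser.

Anagnostopoulos et al. [3] formalized this strategy. Their main result [3, Theorem 1] promises error at most $2\delta_\mathrm{e}$ after at most $4nu$ naïve and $2u^{3/2}$ expert comparisons. They build the shortlist through successive levels of group tournaments, which they analyze with two tournament lemmas and a geometric series. For the experts they invoke the 2-MaxFind algorithm of Ajtai et al. [2].

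The constant in this statement needs care. The shortlist may have $2u-1$ elements, and the guarantee for 2-MaxFind on $s$ elements is $2s^{3/2}$ comparisons [2, Lemma 3.3]. Together these give $2(2u-1)^{3/2}$, which is about $5.66\,u^{3/2}$. We therefore treat both the bound that the original argument establishes and the bound as stated.

### 1.1 Contributions and Roadmap

We work in the setting of the original theorem: there are no residual errors, and $u$ is given (Section 3).

- For all thresholds, we obtain error $2\delta_\mathrm{e}$ with $nu$ naïve and $2(2u-2)^{3/2}$ expert comparisons. Each phase is a single loop whose comparisons are counted directly. The proof uses no outside results (Sections 4.1 and 4.2).
- We obtain the stated expert bound $2u^{3/2}$ when $\delta_\mathrm{n}\ge8\delta_\mathrm{e}$, which is how we quantify the standing assumption $\delta_\mathrm{n}\gg\delta_\mathrm{e}$ of [3]. The idea is that a rough approximation of the maximum, used as the first pivot, leaves fewer than $u$ candidates (Section 4.3). We do not prove the bound $2u^{3/2}$ for smaller ratios.

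## 2. RELATED WORK

Our first phase is the loss-counting rule that Beretta et al. [4] use to find tournament champions, with a slightly different stopping condition. Dang and Huang [5] solve a similar filtering problem by maintaining a small set in which all pairs have been compared.

Our second phase descends from the algorithms of Shen et al. [9] and Ajtai et al. [2], which choose pivots through small all-play-all tournaments. The fact that any sequence of pivots gives error $2\delta_\mathrm{e}$ appears in the analysis of quick-select by Acharya et al. [1, Lemma 9]. In tournament language it goes back to Maurer [8]; see also Hudry [6]. Storing answers for later use appears in [3, Appendix A] and in [5].

The shortest proof that we can assemble from earlier algorithms combines the filter of [4] with 2-MaxFind. It needs an estimate of the number of iterations, a closing tournament with its own accuracy theorem, and a case distinction on whether the maximum reaches that tournament. We avoid these steps by keeping one pool of elements from start to finish and counting pairs as they leave it. This count also lowers the leading constant of 2-MaxFind from $2$ to $\sqrt3$, which makes room for the extra pivot of Section 4.3.

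Randomized algorithms have previously combined knockout rounds with pivots [1] and pruned against an approximate maximum [5]. We use these ideas deterministically, to exploit the gap between the two thresholds.

## 3. MODELING THE WORKERS

**Elements.** The input is a set $L$ of $n$ elements with unknown real values $\mathsf v(x)$, not necessarily distinct. We write $\mathsf d(x,y)=|\mathsf v(x)-\mathsf v(y)|$ and fix an element $M$ of maximum value. The algorithm receives the number
$$u=\mathsf u_\mathrm{n}(n)=|\{x\in L:\mathsf d(M,x)\le\delta_\mathrm{n}\}|,$$
which counts $M$ itself. Our proofs also work if $u$ is any integer upper bound on this number.

**Comparisons.** A worker with threshold $\delta$ is shown two elements and names a winner. If their distance exceeds $\delta$, the element of larger value wins. Otherwise the answer is arbitrary and may depend on the whole execution so far. Thus
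$$x\text{ beats }y\quad\Longrightarrow\quad \mathsf v(x)\ge \mathsf v(y)-\delta. \tag{1}$$
Naïve workers have threshold $\delta_\mathrm{n}$, and experts have threshold $\delta_\mathrm{e}$. As in [3, Section 4], the residual error probabilities are zero.

We store all answers, so no pair is submitted twice to the same class of workers.

## 4. FINDING AN APPROXIMATE MAXIMUM

### 4.1 A Two-Loop Algorithm

Naïve workers compute a shortlist $S=\mathrm{Filter}(L)$, and experts compute the output $\mathrm{LastPivot}(S)$.

#### 4.1.1 First phase

> **Algorithm 1: Filter$(L)$**
>
> 1. While two remaining elements have not been compared, let a naïve worker compare them. Delete an element as soon as it has lost $u$ times.
> 2. Return the set $S$ of remaining elements.

**LEMMA 1.** *Filter performs at most $nu$ comparisons. Its output contains $M$ and has at most $2u-1$ elements.*

PROOF. Every comparison produces a loss, and no element loses more than $u$ times. By (1), at most $u-1$ elements can beat $M$, each at most once, so $M$ remains. Finally, all pairs in $S$ have been compared and each member of $S$ has at most $u-1$ losses. Hence $\binom{|S|}2\le|S|(u-1)$, that is, $|S|\le2u-1$. □

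#### 4.1.2 Second phase

To *sweep* a set with one of its elements $p$, called the *pivot*, we let experts compare $p$ with every other member and keep only those that beat $p$. In particular, $p$ itself is removed.

**LEMMA 2.** *If successive sweeps empty a nonempty set $A$, then the last pivot has value at least $\max_{x\in A}\mathsf v(x)-2\delta_\mathrm{e}$.*

PROOF. Let $z$ be the last pivot, let $x\in A$, and let $p$ be the pivot whose sweep removes $x$. Then $z$ equals or beats $p$, and $p$ equals or beats $x$. Apply (1) twice. □

The choice of pivots therefore matters only for the cost. We draw them from a pool whose size is set by an integer $t\ge1$, specified below.

> **Algorithm 2: LastPivot$(A)$**
>
> 1. Fix an order on $A$.
> 2. While $A$ is nonempty, perform the following round.
>    - Let the *pool* be the first $\min(2t,|A|)$ elements of $A$.
>    - Let experts compare all pairs in the pool that they have not yet compared.
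>    - Sweep $A$ with a pool member that has the most wins within the pool.
> 3. Return the last pivot.

### 4.2 Analysis of the Two Loops

**Cost analysis.** We count the comparisons inside and outside the pool separately.

**LEMMA 3.** *On $m$ elements, LastPivot performs at most*
$$B(m,t)=\frac m2\left(3t-2+\frac{m-1}{t+1}\right)$$
*comparisons.*

PROOF. Consider a round with a pool of $w\le2t$ elements, of which $\ell$ survive. The pivot wins at least half of its $w-1$ comparisons within the pool, so $\ell\le t-1$.

*Inside the pool.* An element stays in the pool until it is removed, so a pair in the pool leaves it exactly once. The number of pairs that leave in this round is
$$\binom w2-\binom\ell2=(w-\ell)\,\frac{w+\ell-1}2\le(w-\ell)\,\frac{3t-2}2 .$$
The numbers $w-\ell$ sum to at most $m$ over all rounds. This accounts for at most $m(3t-2)/2$ comparisons.

*Outside the pool.* Every other comparison is between a pivot and an element outside the pool, say the $i$th in the original order. The pool is then full, so the round removes at least $t+1$ of the $i-1$ predecessors of that element. This accounts for at most
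$$\sum_{i=1}^m\frac{i-1}{t+1}=\frac{m(m-1)}{2(t+1)}$$
comparisons. □

On input $A$, we run LastPivot with a value of $t$ that minimizes $B(|A|,t)$. Let $T(m)$ be its largest number of comparisons on at most $m$ elements, so that $T(0)=T(1)=0$. Since $B$ is nondecreasing in the integer $m$, we have $T(m)\le B(m,t)$ for every integer $t\ge1$.

For $m\ge1$, the choice $t=\lfloor\sqrt m\rfloor$ gives
$$T(m+1)\le(m+1)(2\sqrt m-1)=2m^{3/2}-(\sqrt m-1)^2 .$$
Therefore
$$T(m+1)\le2m^{3/2}\qquad\text{for all }m\ge0. \tag{2}$$

**THEOREM 1.** *For all thresholds in the model of Section 3, a deterministic algorithm finds an element $z$ with $\mathsf d(M,z)\le2\delta_\mathrm{e}$ using at most $nu$ naïve and $2(2u-2)^{3/2}$ expert comparisons.*

PROOF. Return $\mathrm{LastPivot}(\mathrm{Filter}(L))$. Lemmas 1 and 2 give the accuracy. Lemma 1 and (2) give the two costs. □

This already implies the bounds that the original argument establishes.

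### 4.3 Reaching the Stated Constant

Lemma 2 leaves us free to choose the first pivot differently. In a *knockout round*, experts compare the elements in disjoint pairs and the winners advance. If the number of elements is odd, the one unpaired element advances too.

> **Algorithm 3: Max-finding with an opening pivot**
>
> 1. Let $S=\mathrm{Filter}(L)$.
> 2. Play five knockout rounds on a copy of $S$, obtaining $R$. Let $p=\mathrm{LastPivot}(R)$.
> 3. Sweep $S$ with $p$, obtaining $A$.
> 4. Return $p$ if $A$ is empty, and $\mathrm{LastPivot}(A)$ otherwise.

We need one more consequence of Lemma 3. For $m\ge7$, let $k$ be an integer nearest to $\sqrt{m/3}$. Then $k\ge2$, and
$$3k+\frac{m-1}k=2\sqrt{3m}+\frac{3\big(k-\sqrt{m/3}\big)^2-1}{k}\le2\sqrt{3m}.$$
Taking $t=k-1$ gives
$$T(m)\le\sqrt3\,m^{3/2}-\tfrac52m\qquad\text{for all }m\ge7. \tag{3}$$

**THEOREM 2.** *In the model of Section 3, suppose that $\delta_\mathrm{n}\ge8\delta_\mathrm{e}$. Then Algorithm 3 finds an element $z$ with $\mathsf d(M,z)\le2\delta_\mathrm{e}$ using at most $nu$ naïve and $2u^{3/2}$ expert comparisons.*

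PROOF. *Correctness.* Steps 3 and 4 empty $S$ by sweeps and return the last pivot. Lemmas 1 and 2 thus give the accuracy and the naïve cost.

*Size of $A$.* Put $m=u-1$. By (1), each knockout round lowers the best remaining value by at most $\delta_\mathrm{e}$. Lemma 2, applied to $R$, then gives $\mathsf d(M,p)\le7\delta_\mathrm{e}$. Every member of $A$ beats $p$, so all of $A\cup\{p\}$ lies within $8\delta_\mathrm{e}\le\delta_\mathrm{n}$ of $M$. As $p\notin A$, we get $|A|\le m$.

*Expert cost.* Since $|S|\le2m+1$, the five knockout rounds together cost at most $2m$ comparisons, and so does the sweep in Step 3. Also, $|R|=\lceil|S|/32\rceil\le\lfloor m/16\rfloor+1$. The number $X$ of expert comparisons therefore satisfies
$$X\le4m+T(\lfloor m/16\rfloor+1)+T(m).$$

For $m\ge7$, inequalities (2) and (3) give
$$X\le\left(\sqrt3+\tfrac1{32}\right)m^{3/2}+\tfrac32m\le\tfrac95m^{3/2}+\tfrac32m\le2m^{3/2}+3\sqrt m\le2(m+1)^{3/2}.$$
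The third inequality holds because $\frac15m^{3/2}+3\sqrt m\ge2\sqrt{3/5}\,m\ge\frac32m$ by the AM–GM inequality. The fourth follows from the convexity of $x^{3/2}$.

For $m\le6$, we use $T(1)=0$ and $T(m)\le B(m,1)=m(m+1)/4$:

| $m$ | 0 | 1 | 2 | 3 | 4 | 5 | 6 |
|---|---|---|---|---|---|---|---|
| $4m+m(m+1)/4$ | 0 | 4.5 | 9.5 | 15 | 21 | 27.5 | 34.5 |
| $\lfloor2(m+1)^{3/2}\rfloor$ | 2 | 5 | 10 | 16 | 22 | 29 | 37 |

In all cases $X\le2u^{3/2}$. □

**Remark.** Algorithm 3 does not need to know the thresholds, and their ratio enters only in the bound on $|A|$. For an arbitrary ratio, the same calculation applies with $m=2u-2$, because $|A|\le|S|-1$. The algorithm then keeps its accuracy and uses at most $2(2u-1)^{3/2}$ expert comparisons.

## 5. CONCLUSIONS

Counting losses in the first phase and pool pairs in the second is enough to recover, with smaller constants, the bounds that the proof of [3, Theorem 1] establishes. When $\delta_\mathrm{n}\ge8\delta_\mathrm{e}$, an opening pivot gives the theorem as stated, with a quarter of its naïve budget.

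We leave open whether $2u^{3/2}$ expert comparisons suffice for every ratio of the thresholds. Lowering the exponent $3/2$ is tied to the deterministic complexity of finding a king in an $m$-vertex tournament, which is only known to lie between $\Omega(m^{4/3})$ and $O(m^{3/2})$ [2, 7, 9].
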